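\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\SHAP}{\mathrm{SHAP}}
\newcommand{\Probe}{\mathit{Probe}}
\newcommand{\Grid}{\mathit{Grid}}
\newcommand{\per}{\operatorname{per}}

\title{SHAP Is Hard for a Fixed Classifier and a Random Entity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SHAP-score is known to be \#P-hard when a monotone 2CNF classifier is part of the input. We show that it remains \#P-hard, under randomized reductions, when one explicit monotone 2CNF is fixed for each input length, the population is uniform, and the score of a single feature is required on only an inverse polynomial fraction of the entities. We also classify all finite constraint languages over finite domains: either their scores can always be computed in polynomial time, or they are hard on average for a fixed sequence of classifiers.
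\end{abstract}

\section{Introduction}

A lender that explains its automated decisions trains a model once, and then answers requests from many customers. A common answer is the SHAP-score~\cite{LL}, which divides an outcome among the features of the customer, or \emph{entity}. Bertossi et al.~\cite{BLSSV} proved that computing these scores over a product space is \#P-hard, already for monotone 2CNF classifiers and the uniform distribution.

That theorem leaves the lender two ways out. The first is \emph{preprocessing}. The proof adds up the scores to obtain the acceptance probability of the classifier. This number does not depend on the customer, so it could be computed once, offline. The second is \emph{typicality}. The proof uses the all-ones entity, whereas customers are drawn from the population, and an algorithm that served most of them would be useful.

This paper has two goals. The first is to close both ways out at once. We construct one monotone 2CNF per input length, made of a square grid and some stars, for which it is \#P-hard to compute one score on even an inverse polynomial fraction of the entities. If the permanent needs circuits of size $2^{\nu^{\Omega(1)}}$ on matrices of order $\nu$, the fraction drops to $2^{-N^{\Omega(1)}}$, where $N$ is the number of features. The second goal is to find all constraints that can play the role of the clause $F_i\vee F_j$. We prove a dichotomy for every finite set of constraints over every finite domain. Its hard side again has a fixed classifier, a fixed distribution and a random entity, although it tolerates fewer errors.

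Earlier work has extended the theorem of~\cite{BLSSV} in other directions. Van den Broeck et al.~\cite{VLSS} show that SHAP is equivalent to computing expectations when the product space is part of the input, and that it is hard over naive Bayes and empirical distributions. Arenas et al.~\cite{ABBM} give an algorithm for deterministic and decomposable circuits. They also show that, under standard assumptions, the scores of monotone DNFs can neither be approximated multiplicatively nor compared in polynomial time. These lower bounds concern the worst case, and they write the hard instance into the classifier or the distribution. Counting with arbitrary unary weights is classified in~\cite{CCL,CDG}; together with~\cite{VLSS}, this essentially settles the worst case of our second question when the marginals may be chosen freely. What our dichotomy adds is hardness when only the entity varies. Berkholz et al.~\cite{BMW} prove a related dichotomy for the size of decomposable circuits, whereas our lower bounds are conditional and apply to every form of preprocessing.

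Average-case hardness of counting goes back to Lipton~\cite{Lip}. We follow Cai et al.~\cite{CPS} in combining list decoding with the downward self-reduction of the permanent; a similar argument for spin glasses appears in~\cite{GK}. Those reductions have random numerical weights to interpolate on. Ours have only the bits of a random entity, and they observe only an integral of the polynomial of interest. Most of our work goes into these two obstacles.

Our contributions are as follows:
\begin{itemize}
\item We formulate score computation with the entity as the only input; Sec.~\ref{sec:problem}.
\item We prove that it is hard on almost all entities, for planar bipartite monotone 2CNFs; Sec.~\ref{sec:2cnf}.
\item We give the dichotomy for constraint languages; Sec.~\ref{sec:lang}.
\end{itemize}

\section{Problem Definition}\label{sec:problem}

The features $F_1,\ldots,F_N$ take values in a finite domain $D$, and a classifier is a function $L:D^N\to\{0,1\}$. In a \emph{product space} $\Omega$ the features are independent, with rational marginals $\mu_1,\ldots,\mu_N$. For an entity $\e\in D^N$ and a set $S$ of features, let $v(S)$ be the expectation of $L$ when the features in $S$ are copied from $\e$ and the others are drawn from their marginals. The score $\SHAP_L(\e,F_i)$ is the expectation of $v(S\cup\{F_i\})-v(S)$, where $S$ is the set of features that precede $F_i$ in a uniformly random order.

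\begin{definition}
An oracle is \emph{$\varepsilon$-correct} for $L$ over $\Omega$ if, on input $\e$, it returns $\SHAP_L(\e,F_1)$ with probability at least $\varepsilon$. The probability is over $\e\sim\Omega$ and the coins of the oracle, which are fresh in each call.
\end{definition}

The oracle may depend on $L$ in any way, and it does not announce its mistakes. Correct answers have polynomial length, so longer answers can be ignored.

For $t\in[0,1]$, let $\x\sim_t\e$ denote the random entity in which, independently for each $i$, the value $x_i$ is copied from $\e$ with probability $t$ and is drawn from $\mu_i$ otherwise. Define the polynomials
\begin{align*}
P_{L,\e}(t)&=\E_{\x\sim_t\e}[L(\x)],&
h_{L,\e,i}(t)&=\E_{\x\sim_t\e}\Big[L(\x[F_i:=e_i])-\sum_{a\in D}\mu_i(a)L(\x[F_i:=a])\Big].
\end{align*}
Both have degree at most $N$. We call $P_{L,\e}$ the \emph{profile} of $\e$. Its value at $t=0$ does not depend on $\e$, and profiles multiply under conjunctions on disjoint features. The next formula is due to Owen~\cite{Owen}.

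\begin{proposition}\label{prop:owen}
$\SHAP_L(\e,F_i)=\int_0^1h_{L,\e,i}\,dt$. In particular, if $L'$ and $L''$ have disjoint features and $F_1$ belongs to $L'$, then
\begin{equation}\label{eq:owen}
\SHAP_{L'\wedge L''}((\e',\e''),F_1)=\int_0^1h_{L',\e',1}\,P_{L'',\e''}\,dt .
\end{equation}
\end{proposition}

\begin{proof}
Order the features by independent uniform arrival times in $[0,1]$. If $F_i$ arrives at time $t$, each other feature precedes it independently with probability $t$.
\end{proof}

\section{Monotone 2CNF over the Uniform Space}\label{sec:2cnf}

In this section $D=\{0,1\}$ and $\Omega$ is uniform. Under $\x\sim_t\e$, feature $F_i$ equals $1$ with probability $(1+t)/2$ if $e_i=1$, and with probability $(1-t)/2$ if $e_i=0$. We identify a monotone 2CNF with the graph whose edges are its clauses.

\begin{theorem}\label{th:main}
There are planar bipartite monotone 2CNFs $L_1,L_2,\ldots$, with $L_\nu$ constructible in time $\mathrm{poly}(\nu)$, and a randomized algorithm with the following property. Given a $0/1$ matrix of order $\nu$, a number $\varepsilon\ge2^{-\nu}$, and any $\varepsilon$-correct oracle for $L_\nu$, it computes the permanent with probability at least $2/3$, in time $\mathrm{poly}(\nu,1/\varepsilon)$.
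\end{theorem}

\begin{corollary}\label{cor:main}
Let $N$ be the number of features of $L_\nu$, and let $c$ be any constant.
\begin{enumerate}
\item[(a)] The problem \emph{``given a uniformly random entity $\e$, compute $\SHAP_{L_\nu}(\e,F_1)$ with probability at least $N^{-c}$''} is \#P-hard under randomized polynomial-time Turing reductions.
\item[(b)] Unless $\mathrm{P}^{\#\mathrm{P}}\subseteq\mathrm{P/poly}$, no family of polynomial-size circuits solves this problem for all large $\nu$.
\item[(c)] Suppose that, for some $\gamma>0$ and all large $\nu$, the permanent needs circuits of size $2^{\nu^\gamma}$. Then, for some $\delta>0$ and all large $\nu$, no circuit of size $2^{N^\delta}$ is $2^{-N^\delta}$-correct for $L_\nu$.
\end{enumerate}
\end{corollary}

\begin{proof}
The permanent is \#P-hard~\cite{Val79}, which gives (a). By amplifying the algorithm and fixing its coins, an $\varepsilon$-correct circuit of size $s$ yields a circuit of size $\mathrm{poly}(\nu,s,1/\varepsilon)$ for the permanent. Since $N=\nu^{O(1)}$, this gives (b) and (c).
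\end{proof}

Part (b) covers every method that spends unlimited time on the classifier, stores polynomially many bits, and then answers in polynomial time.

We prove the theorem in three steps. A single score reveals a whole profile (Sec.~\ref{sec:probe}). Profiles of random entities give a short list of candidates for a worst-case count (Sec.~\ref{sec:grid}). Such lists suffice to compute the permanent (Sec.~\ref{sec:perm}). All size parameters below are assumed to be sufficiently large; small matrices are handled directly.

\subsection{Reading a Profile from One Score}\label{sec:probe}

A \emph{star} is the conjunction of the clauses that join one center to each of its leaves. Its profile is $p+(1-p)q$, where $p$ is the probability that the center is $1$, and $q$ is the probability that all leaves are $1$.

Put $J=n^4$, $\Delta=n^6$ and $M_j=j\Delta$. Let $\Probe_n$ be the disjoint union of the clause $F_1\vee F_2$ and $J$ stars, where star $j$ has $M_j$ leaves.

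\begin{lemma}\label{lem:probe}
There is a polynomial-time algorithm such that the following holds for all but a $2^{-n}$ fraction of the entities $\e$ of $\Probe_n$. For every classifier $C$ on $n$ further features and every entity $\f$ of $C$, the algorithm computes $P_{C,\f}$ from $\e$ and the number $\SHAP_{\Probe_n\wedge C}((\e,\f),F_1)$.
\end{lemma}

As in the solution of low-density subset sums~\cite{LO}, we exclude short integer relations by a union bound and then apply lattice reduction. The stars act at widely separated scales, which makes each relation unlikely enough.

\begin{proof}
Let $a_j$ be the number of leaves of star $j$ that are $1$ in $\e$. The profile of that star is $G_j=p_j+(1-p_j)q_j$, where
\[
p_j=\tfrac{1\pm t}{2},\qquad q_j=2^{-M_j}(1+t)^{a_j}(1-t)^{M_j-a_j}.
\]
Let $p_0=(1\pm t)/2$ be the probability that $F_2=0$, and put $G=p_0\prod_{j=1}^J G_j$. By~\eqref{eq:owen}, the score is $\pm\frac12\int_0^1G\,P_{C,\f}\,dt$, with the sign determined by $e_1$.

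Call $Q\in\mathbb Z[t]$ \emph{short} if it is nonzero, has degree at most $n$, and has coefficients of absolute value at most $2^{3n}$. We claim that, with probability at least $1-2^{-n}$ over $\e$,
\begin{equation}\label{eq:short}
\int_0^1QG\,dt\ne0\quad\text{for every short }Q .
\end{equation}

The claim implies the lemma. The coefficient vector of $2^nP_{C,\f}$ lies in $\mathbb Z^{n+1}$ and has $\ell_1$-norm at most $4^n$. The score gives one linear equation for this vector, with the computable rational coefficients $\int_0^1t^kG\,dt$. The integer solutions form a coset of a lattice of rank $n$, and a basis and a representative can be found in polynomial time. Babai's algorithm~\cite{Babai} finds, in polynomial time, an element of the coset whose Euclidean norm is at most $2^{n/2}$ times the minimum. It differs from the true vector by at most $2^{5n/2}+4^n\le2^{3n}$ in norm. By~\eqref{eq:short}, the two are equal.

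To prove the claim, fix the values of $\e$ on $F_1$, $F_2$ and the centers. The $a_j$ are independent binomial variables. Call $\e$ \emph{typical} if $a_j\le M_j/2+\Delta/4$ for all $j$. By Hoeffding's inequality, this fails with probability at most $J\exp(-n^2/8)$. For typical $\e$ we have $q_j\le2^{-M_j+\Delta/2}$ on $[0,1]$, because $(1+t)(1-t)\le1$.

Fix a short $Q$; its coefficient vector satisfies $\|Q\|_1\le2^{4n}$. Define
\[
X_j=\int_0^1Q\,p_0\prod_{1\le i\le j}G_i\prod_{i>j}p_i\,dt,\qquad \eta_j=2^{-M_j-\Delta/2+5n}.
\]
The number $X_j$ depends only on $a_1,\ldots,a_j$. All $G_i$ and $p_i$ take values in $[0,1]$, and $0\le G_i-p_i\le q_i$. Hence, for typical $\e$,
\[
\Big|X_j-\int_0^1QG\,dt\Big|\le\|Q\|_1\sum_{i>j}2^{-M_i+\Delta/2}\le\eta_j .
\]
So if $\e$ is typical and $\int_0^1QG\,dt=0$, then $|X_j|\le\eta_j$ for every $j$.

Now fix $a_1,\ldots,a_{j-1}$, write $M=M_j$, and regard $X_j$ as a function of $a_j$. We show that $|X_j|\le\eta_j$ cannot hold at $n+2$ consecutive values $a,\ldots,a+n+1$ in $[0,M]$. With $u=1+t$ and $v=1-t$ we have $t^i=2^{-n}(u-v)^i(u+v)^{n-i}$. Therefore $Q=\sum_{k=0}^n\gamma_ku^kv^{n-k}$ with $\sum_k|\gamma_k|\le\|Q\|_1$. Put $W=p_0(1-p_j)\prod_{1\le i<j}G_i\prod_{i>j}p_i$. Using $u-v=2t$, we obtain
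\begin{equation}\label{eq:square}
\sum_{k=0}^n\gamma_k\big(X_j(a+k+1)-X_j(a+k)\big)
=2^{1-M}\int_0^1Q^2\,t\,W\,u^av^{M-a-n-1}\,dt .
\end{equation}
The integrand is nonnegative. On the interval $[2^{-4n-1},2^{-4n}]$ the lowest nonzero term of $Q$ dominates, so $|Q(t)|\ge t^n/2$. On the same interval, $W\ge4^{-J-1}$ and $u^av^{M-a-n-1}\ge1/2$. The right side of~\eqref{eq:square} is thus at least $2^{-M-2J-O(n^2)}$. If all $n+2$ values satisfied $|X_j|\le\eta_j$, the left side would be at most $2\eta_j\|Q\|_1\le 2^{-M-\Delta/2+O(n)}$. This is impossible, since $\Delta=n^6$ and $J=n^4$.

The range $|a_j-M/2|\le\sqrt M$ contains $\Omega(\sqrt M/n)$ disjoint runs of $n+2$ consecutive integers, and each integer in it has probability $\Omega(1/\sqrt M)$. So, whatever $a_1,\ldots,a_{j-1}$ are, $|X_j|>\eta_j$ holds with probability $\Omega(1/n)$. The probability that $|X_j|\le\eta_j$ for all $j$ is therefore $\exp(-\Omega(J/n))=\exp(-\Omega(n^3))$. There are $2^{O(n^2)}$ short polynomials. A union bound over them, plus the probability that $\e$ is not typical, proves~\eqref{eq:short}.
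\end{proof}

\subsection{Counting with a Random Entity}\label{sec:grid}

Let $V$ be the vertex set of the $m\times m$ grid. For weights $w:V\to\{1,-1,-2,0\}$, define
\[
Z(w)=\sum_{I\subseteq V\text{ independent}}\ \prod_{v\in I}w(v).
\]
Put $k=m^{24}$. The classifier $\Grid_m$ is obtained from the grid as follows. For each $v\in V$ and each $i\in[m]$, add a \emph{group} of $k$ new stars with $2i$ leaves each, and join their centers to $v$. It has $n=O(m^{28})$ features and does not depend on $w$.

\begin{lemma}\label{lem:grid}
Let $\varepsilon\ge2^{-m/5}$. Suppose a procedure returns $P_{\Grid_m,\f}$ with probability at least $\varepsilon$ on a uniformly random $\f$. Then, given any $w$, we can compute in time $\mathrm{poly}(m,1/\varepsilon)$ a list of $O(m/\varepsilon^2)$ integers that contains $Z(w)$ with probability at least $1-2^{-m}$.
\end{lemma}

We encode $w$ in changes to a random entity that are too small to affect its distribution much. Interpolation isolates the effect of these changes. The random entity itself has almost no effect when $t$ is close to $0$.

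\begin{proof}
We evaluate all profiles at $t=2^{-2m^2}$. Let $p_v$ be the probability that feature $v$ is $1$, and let $q_c$ be the probability that all leaves of the star with center $c$ are $1$. In a satisfying assignment, the grid vertices with value $0$ form an independent set, and the centers adjacent to them are $1$. Hence
\begin{equation}\label{eq:hardcore}
P_{\Grid_m,\e}(t)=A(\e)\sum_{I\text{ independent}}\ \prod_{v\in I}\lambda_v(\e),
\qquad
\lambda_v(\e)=\frac{1-p_v}{p_v}\prod_{c\text{ joined to }v}\Big(1+q_c\frac{1-p_c}{p_c}\Big)^{-1},
\end{equation}
where $c$ ranges over centers, and $A(\e)=\prod_{v\in V}p_v\prod_c(p_c+(1-p_c)q_c)$ is positive and easy to compute.

\smallskip\noindent{\bf Changing the entity.}
Call a star \emph{balanced} if exactly half of its leaves are $1$ in the entity. A balanced star with $2i$ leaves has $q_c=\beta_i:=((1-t^2)/4)^i$. Put $\theta=(1-t)/(1+t)$. Flipping the entity's value at the center of this star from $0$ to $1$ multiplies $\lambda_v$ by
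\[
\rho_i=\frac{1+\beta_i/\theta}{1+\beta_i\theta},\qquad\text{where}\qquad
\log\rho_i=\int_\theta^{1/\theta}\frac{\beta_i}{1+\beta_iz}\,dz .
\]
We have $\beta_iz\le1$ in the range of integration, and $\beta_{i+1}\le\beta_i/4$. Thus $0<\log\rho_{i+1}<\frac12\log\rho_i$. It follows that the $2^m$ numbers $y_s=\prod_i\rho_i^{s_i}$, for $s\in\{0,1\}^m$, are distinct.

Put $K=m^2+1$, and let $b_v$ be $1,K,K^2$ or $K^3$ according as $w(v)$ is $1,-1,-2$ or $0$. Given $\e$ and $s$, we form a random entity $\e^s$. In each group $(v,i)$ with $s_i=1$, choose uniformly a set of $b_v$ balanced stars with center $0$, and flip their centers. If some group has too few such stars, the attempt fails. By~\eqref{eq:hardcore},
\begin{equation}\label{eq:phi}
\frac{P_{\Grid_m,\e^s}(t)}{A(\e^s)}=\Phi_\e(y_s),\qquad\text{where}\qquad
\Phi_\e(y)=\sum_{I\text{ independent}}\ \prod_{v\in I}\lambda_v(\e)\,y^{b_v}.
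\end{equation}
The polynomial $\Phi_\e$ has degree less than $d:=K^4$.

\smallskip\noindent{\bf The polynomial determines $Z(w)$.}
Write an exponent in base $K$, as $j=j_0+j_1K+j_2K^2+j_3K^3$. The coefficient of $y^j$ collects the independent sets that have $j_0,j_1,j_2,j_3$ vertices of weights $1,-1,-2,0$, respectively. Let $N_j\le2^{m^2}$ be their number. If $t$ were $0$, every $\lambda_v(\e)$ would equal $\lambda=\prod_i(1+4^{-i})^{-k}$. At our value of $t$, each feature takes each value with a probability within a factor $\exp(2t)$ of $1/2$. Since $\log(1+z)$ is $1$-Lipschitz in $\log z$, we get $\sum_v|\log(\lambda_v(\e)/\lambda)|\le4nt$. So the coefficient of $y^j$, divided by $\lambda^{j_0+j_1+j_2+j_3}$, is within $2^{m^2}\cdot8nt<1/2$ of $N_j$. Rounding gives all $N_j$, and hence $Z(w)$, for every $\e$.

\smallskip\noindent{\bf The changed entity is nearly uniform.}
Fix $s$ and let $\e$ be uniform. For an entity $\f$, let $u^0_{v,i}$ and $u^1_{v,i}$ count the balanced stars of group $(v,i)$ whose center is $0$ and $1$ in $\f$, respectively. Counting the entities from which $\f$ can arise gives
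\[
\frac{\Pr[\e^s=\f]}{2^{-n}}=\prod_{v,\ i:\,s_i=1}\binom{u^1_{v,i}}{b_v}\Big/\binom{u^0_{v,i}+b_v}{b_v}.
\]
For uniform $\f$, both counts are binomial with mean $k\binom{2i}{i}2^{-2i-1}\ge m^{23}/6$. By Hoeffding's inequality, all counts are within $m^{13}$ of their means, except with probability $4m^3\exp(-2m^2)\le2^{-m}$. When they are, the displayed ratio is a product of at most $m^3K^3=O(m^9)$ fractions, each at least
\[
\frac{u^1_{v,i}-b_v}{u^0_{v,i}+b_v}\ge 1-O(m^{-10}).
\]
The ratio is then at least $1/2$. Consequently, the procedure is correct on $\e^s$ with probability at least $(\varepsilon-2^{-m})/2\ge\varepsilon/4$.

Call $\e$ \emph{good} if, given $\e$, the procedure is correct on $\e^s$ with probability at least $\varepsilon/8$ for uniform $s$. By averaging, a uniform $\e$ is good with probability at least $\varepsilon/8$.

\smallskip\noindent{\bf Decoding.}
We use Sudan's method~\cite{Sudan}. Draw $\e$, put $\ell=\lceil64/\varepsilon\rceil$, and make $\ell^2d$ independent trials. Each trial draws $s$ and $\e^s$, runs the procedure, and records the point $(y_s,z)$, where $z$ is the resulting value for the left side of~\eqref{eq:phi}. If the trial produces no value, take $z=0$. Solve a linear system to find a nonzero $H\in\mathbb Q[y,z]$ that vanishes at all these points, with $\deg_yH\le\ell d$ and $\deg_zH\le\ell$. It exists because $(\ell d+1)(\ell+1)>\ell^2d$.

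All sampled $s$ are distinct except with probability $\ell^4d^22^{-m}=o(1)$. If $\e$ is good, the expected number of correct trials is at least $8\ell d$, so more than $2\ell d$ are correct with probability $1-o(1)$. Then $H(y,\Phi_\e(y))$ has degree at most $2\ell d$ and more than $2\ell d$ roots. It is therefore zero, and $z-\Phi_\e(y)$ divides $H$. Bivariate polynomials over $\mathbb Q$ can be factored in polynomial time~\cite{Kal}. There are at most $\ell$ factors of the form $z-\Phi(y)$, and each gives at most one candidate for $Z(w)$. Repeating the experiment $O(m/\varepsilon)$ times proves the lemma.
\end{proof}

\subsection{From Lists to the Permanent}\label{sec:perm}

\begin{lemma}\label{lem:univ}
Let $g$ be a \#P function. Given an input $z$ and any $m$ exceeding a fixed polynomial in $|z|$, we can compute, in time $\mathrm{poly}(m)$, weights $w$ on the $m\times m$ grid and an integer $\kappa\ne0$ such that $Z(w)=\kappa\, g(z)$.
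\end{lemma}

\begin{proof}
Let $x,y,x_i\in\{0,1\}$ indicate whether given vertices belong to $I$. Summing over the inner vertices of the following three pieces gives these factors:
\begin{itemize}
\item A path of length $3$ from $x$ to $y$, with inner weights $-1,-1$, gives $x+y-1=-(-1)^x[x=y]$.
\item A path of length $4$, with inner weights $-2,-1,-2$, gives $-2(1-x)-2(1-y)+4(1-x)(1-y)=-2[x\ne y]$.
\item A vertex of weight $-1$, with neighbors $x_1,\ldots,x_r$, gives $1-\prod_i(1-x_i)=x_1\vee\cdots\vee x_r$.
\end{itemize}
Endpoints start with weight $1$, and we cancel each factor $(-1)^x$ by negating the weight of the endpoint $x$. Every integer that is at least $18$ has the form $3a+4b$, with $a,b\ge0$ and $b$ of any prescribed parity. So a path of any such length can enforce either equality or inequality of its ends, up to a known nonzero factor.

Every \#P function reduces parsimoniously to counting the models of a CNF with at most three literals per clause and a planar incidence graph~\cite{HMRS}. Replace each variable by a path of copies, one per occurrence, keeping the graph planar. A planar graph of maximum degree $3$ can be drawn in a grid of polynomial size, in polynomial time, with its edges as internally disjoint paths~\cite{Val81}. Scale the drawing by $20$, so that it becomes an induced subgraph, and give weight $0$ to the unused vertices. Use the paths between copies to enforce equality. Use the path from a copy to a clause, without its last edge, to place the value of the literal next to the clause vertex, which gets weight $-1$. Each model now contributes the same known nonzero integer to $Z(w)$, and all other assignments contribute $0$.
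\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $m=\nu^c$ for a constant $c\ge2$ chosen below, and let $n$ be the number of features of $\Grid_m$. Define
\[
L_\nu=\Probe_n\wedge\Grid_m .
\]
Its graph consists of a grid with trees attached and a separate forest, so it is planar and bipartite. Given an entity $\f$ of $\Grid_m$, extend it randomly to the probe, call the oracle, and apply Lemma~\ref{lem:probe}. For uniform $\f$, this returns the profile with probability at least $\varepsilon-2^{-n}\ge\varepsilon/2$. By Lemmas~\ref{lem:grid} and~\ref{lem:univ}, we can therefore list $\Lambda=O(m/\varepsilon^2)\le2^{3\nu}$ candidates for the value of a \#P function on any input that fits into the grid.

It remains to select the right candidate, which we do as in~\cite{CH,CPS}. Let $B$ be an integer matrix of order $r$, with $2\le r\le\nu$. Let $B_i$ be the minor obtained by deleting row $1$ and column $i$. Put
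\[
B(x)=\sum_{i=1}^rB_i\prod_{j\in[r]-\{i\}}\frac{x-j}{i-j},\qquad g(x)=\per B(x).
\]
The matrix $B(x)$ is integral for integer $x$. The polynomial $g$ has degree less than $\nu^2$, and $\per B=\sum_iB_{1,i}\,g(i)$.

Each of $g(1),\ldots,g(\nu^2)$ is the difference of two \#P functions of $B$. Placing these $2\nu^2$ numbers in disjoint blocks of binary digits gives a single \#P function. We thus obtain at most $\Lambda$ distinct polynomials of degree less than $\nu^2$, one of which is $g$. Find an integer $x\in[1,\nu^2\Lambda^2]$ at which they all differ. One recursive call computes $\per B(x)$, which identifies $g$ and gives $\per B$.

There are fewer than $\nu$ levels of recursion, and each multiplies the largest absolute value of an entry by at most $2^{O(\nu^2)}$. So all entries have $O(\nu^3)$ bits, a bound that does not depend on $c$. We choose $c$ so that all these inputs fit into the grid. The total probability of failure is at most $\nu2^{-m}$.
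\end{proof}

\section{Constraint Languages and Algorithms}\label{sec:lang}

We now fix a finite domain $D$ with $|D|\ge2$ and a finite set $\Gamma$ of relations over $D$. A \emph{$\Gamma$-classifier} is a conjunction of constraints $R(F_{i_1},\ldots,F_{i_r})$ with $R\in\Gamma$; a feature may be repeated within a constraint. Monotone 2CNFs are the case $\Gamma=\{\vee\}$.

An operation $\psi:D^3\to D$ \emph{preserves} a relation if applying it coordinatewise to any three tuples of the relation gives a tuple of the relation. It is \emph{conservative} if always $\psi(a,b,c)\in\{a,b,c\}$. It is a \emph{Pixley operation} if
\[
\psi(a,b,b)=\psi(a,b,a)=\psi(b,b,a)=a\qquad\text{for all }a,b\in D .
\]

\begin{theorem}\label{th:dich}
\begin{enumerate}
\item[(a)] If some conservative Pixley operation preserves every relation of $\Gamma$, then all SHAP-scores can be computed in polynomial time, given a $\Gamma$-classifier, a product space and an entity.
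\item[(b)] Otherwise, fix any rational distribution $\mu$ on $D$ with full support, and any $\delta>0$. There are $\Gamma$-classifiers $L_m$, constructible in time $\mathrm{poly}(m)$, such that it is \#P-hard under randomized polynomial-time Turing reductions to be $(1-N^{-\delta})$-correct for $L_m$ over $\mu^N$. Here $N$ is the number of features of $L_m$. For an oracle that never errs, the reduction is deterministic.
\end{enumerate}
\end{theorem}

The criterion can be checked by trying all ternary operations on $D$.

\subsection{The Tractable Case}

\begin{proof}[Proof of Theorem~\ref{th:dich}(a)]
It suffices to compute $\sum_\x L(\x)\prod_iw_i(x_i)$ for given rational weights $w_i$. As in~\cite{VLSS}, we can then evaluate the integrand of Proposition~\ref{prop:owen} at $N+1$ points, interpolate, and integrate.

Let $\psi$ be the given operation. Then $\psi(x,\psi(x,y,z),z)$ is a majority operation, and a relation preserved by a majority operation is the conjunction of its projections on at most two coordinates~\cite{BP}. So we may assume that each feature has a list of allowed values, and that all other constraints are binary and preserved by $\psi$. Since $\psi$ is conservative, this remains true when constraints are restricted to smaller lists.

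If a preserved binary relation contains $(a,b)$, $(a',b)$ and $(a',b')$, then it contains $(a,b')$. It is therefore a disjoint union of complete bipartite \emph{blocks}. Call it a \emph{link} between two lists if it uses every value of both lists and has at least two blocks.

We claim that the composition of two links is a link. Their blocks define two equivalence relations $\sim_1,\sim_2$ on the middle list, both preserved by $\psi$. Suppose a $\sim_1$-class $X$ and a $\sim_2$-class $Y$ have elements $a\in X-Y$, $b\in X\cap Y$ and $c\in Y-X$. Then $\psi(a,b,c)\sim_1\psi(b,b,c)=c$ and $\psi(a,b,c)\sim_2\psi(a,b,b)=a$. So $\psi(a,b,c)\notin X\cup Y$, which contradicts conservativity. Hence any two classes are nested or disjoint. A largest class of the two partitions is thus a union of $\sim_1$-classes and also a union of $\sim_2$-classes. It is a proper subset of the list, so the composition is disconnected. The composition is also preserved by $\psi$ and uses all values of the outer lists, which proves the claim.

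The algorithm is recursive. Repeatedly delete from the lists any value that has no partner in some constraint, and return $0$ if a list becomes empty. Discard the constraints that allow all remaining pairs; the others are links. Treat the connected components separately and multiply the results. For an isolated feature, add the weights on its list. In a larger component, choose a feature $F$, and add the results of the recursive calls that fix $F$ to each value of its list.

Every other feature of the component is joined to $F$ by a path of links, whose composition is a link. So, once $F$ is fixed, the deletions shorten every list in the component. The recursion has depth at most $|D|$, and each level multiplies the total size of the instances by at most $|D|$.
\end{proof}

\subsection{The Hard Case}

Assume that no conservative Pixley operation preserves $\Gamma$. Constants in this subsection may depend on $\Gamma$, $\mu$ and $\delta$. We first extract one relation that carries the hardness, using the indicator construction of~\cite{JCG}. Similar $2\times2$ obstructions appear in~\cite{CDG,BMW}.

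\begin{lemma}\label{lem:witness}
There are a $\Gamma$-classifier $R$ on $r=|D|^3$ features, values $a_0\ne a_1$ and $b_0\ne b_1$ in $D$, and weights $w_3,\ldots,w_r:D\to\mathbb N$, such that the matrix
\[
M_{ij}=\sum_{\x:\ x_1=a_i,\ x_2=b_j}R(\x)\prod_{l\ge3}w_l(x_l)\qquad(i,j\in\{0,1\})
\]
is nonsingular and has at most one zero entry.
\end{lemma}

\begin{proof}
Index the features by $D^3$, so that an entity is a ternary operation. For each $S\in\Gamma$ and all tuples $x,y,z\in S$, impose $S$ on the features $(x_1,y_1,z_1),(x_2,y_2,z_2),\ldots$\,. The resulting classifier $R$ accepts exactly the operations that preserve $\Gamma$. Let $R'$ be the set of conservative ones. It contains the three projections.

Call $U\subseteq D^3$ a \emph{cut} if, for any two members of $R'$, the operation that follows the first on $U$ and the second outside $U$ is in $R'$. Cuts are closed under complement and, by mixing twice, under intersection. Let $\mathcal A$ and $\mathcal B$ be the sets of triples $(a,b,b)$ and $(b,b,a)$, respectively, with $a\ne b$. If every pair in $\mathcal A\times\mathcal B$ were separated by a cut, a union of intersections of cuts would contain $\mathcal A$ and avoid $\mathcal B$. Following the first projection on this cut and the third outside it would give a Pixley operation in $R'$. Hence some pair is separated by no cut. Number its features $1$ and $2$.

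Conservativity allows two values $a_0,a_1$ for feature $1$ and two values $b_0,b_1$ for feature $2$. The projections realize three of the four combinations. For $l\ge3$, let $w_l(a)$ be an indeterminate if $a$ occurs in the triple that indexes feature $l$, and $0$ otherwise. The monomials of the $M_{ij}$ then correspond to the members of $R'$, and at least three of the $M_{ij}$ are nonzero.

Suppose $\det M$ is the zero polynomial. Then all four entries are nonzero, and unique factorization gives $M_{ij}=u_iv_j$ for some polynomials $u_i,v_j$. Each $M_{ij}$ is homogeneous of degree $1$ in each group of indeterminates $w_l(\cdot)$, and factors of homogeneous polynomials are homogeneous. So each group occurs either in both $u_i$ and in neither $v_j$, or the other way around. Comparing monomials shows that feature $1$, together with the features whose groups occur in the $u_i$, is a cut. This is a contradiction. Thus $\det M\ne0$ for some positive integer values of the indeterminates.
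\end{proof}

The next lemma lets us prescribe a few parts of a random entity.

\begin{lemma}\label{lem:plant}
Draw $k$ independent samples from a fixed distribution $\pi$ with full support on a finite set. Overwrite $\ell$ distinct, uniformly random positions with prescribed values. The result is within total variation distance $O(\ell^2/\sqrt k)$ of $\pi^k$.
\end{lemma}

\begin{proof}
Overwrite one random position with a value $f$. The density of the result with respect to $\pi^k$ is the number of occurrences of $f$, divided by $k\pi(f)$. It has mean $1$ and standard deviation $O(1/\sqrt k)$. Hence $\ell$ overwrites at independent positions move the distribution by $O(\ell/\sqrt k)$. The positions are distinct except with probability $\ell^2/k$.
\end{proof}

We now replace Lemma~\ref{lem:probe} by a version that uses several scores but works for $R$.

\begin{lemma}\label{lem:moments}
Let $C$ be a classifier on $n$ features. Let $L$ be the conjunction of $C$ and $k'+1$ copies of $R$, all on disjoint features, where $F_1$ is the first feature of the first copy. If $k'$ is a sufficiently large polynomial in $n$, then a $(1-N^{-\delta})$-correct oracle for $L$ lets us compute $P_{C,\f}$ in polynomial time, with probability at least $1-1/n$ over $\f\sim\mu^n$ and the coins.
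\end{lemma}

\begin{proof}
For $u\in D^r$, put $g_u=P_{R,u}$. This polynomial is positive on $[0,1)$. Writing $\mu$ also for its powers, we have
\[
\sum_u\mu(u)g_u(t)=\E[R]>0,\qquad
\varphi(t):=\sum_u\mu(u)R(u)g_u(t)=\sum_{S\subseteq[r]}t^{|S|}\,\E[R_S^2],
\]
where $R=\sum_SR_S$ is the orthogonal (Efron--Stein) decomposition; the second identity is the formula for noise stability~\cite[Ch.~8]{OD}. The rows of $M$ differ, so $R$ depends on its first feature. Hence $\varphi$ is strictly increasing on $[0,1]$. For the same reason, there is a $u$ for which $h=h_{R,u,1}$ has $h(1)\ne0$. We give the first copy of $R$ this entity $u$, which increases the error probability of the oracle by at most a constant factor.

The polynomial $Q=h\,P_{C,\f}$ has degree at most $d=n+r$. Draw random entities for the other $k'$ copies, and reserve $d$ of these copies at random. Let $W$ be the product of the profiles of the $k'-d$ unreserved copies. For each multiset $\{u_1,\ldots,u_d\}$ of tuples in $D^r$, write it on the reserved copies and call the oracle. There are at most $(d+1)^{|D|^r}$ calls. By Lemma~\ref{lem:plant}, each errs with probability $O(k'^{-\delta}+d^2/\sqrt{k'})$. For a suitable $k'$, all are correct with probability at least $1-1/n$.

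By~\eqref{eq:owen}, the answers are the numbers $\int_0^1QW g_{u_1}\cdots g_{u_d}\,dt$. For $0\le j\le d$, the polynomial $\varphi^j\,\E[R]^{d-j}$ is a known linear combination of the products $g_{u_1}\cdots g_{u_d}$. We therefore obtain $\int_0^1QW\varphi^j\,dt$ for $0\le j\le d$.

These linear equations determine $Q$. Indeed, suppose all these integrals vanish for a nonzero $Q'$ of degree at most $d$, and let $t_1,\ldots,t_l$ be its sign changes in $(0,1)$. Then $Q'W\prod_i(\varphi-\varphi(t_i))$ is a nonzero polynomial that does not change sign on $(0,1)$ and has integral $0$, which is impossible. We solve for $Q$ and divide by $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dich}(b)]
We reduce from counting the independent sets of a $3$-regular graph $([m],E)$, which is \#P-hard~\cite{Gre}.

\smallskip\noindent{\bf The core.}
Take a feature $x_u$ for each $u\in[m]$, and a feature $y_{uv}$ for each pair $\{u,v\}\subseteq[m]$ of distinct vertices. For every such pair impose $R(x_u,y_{uv},\ldots)$ and $R(x_v,y_{uv},\ldots)$, with new features in the other positions. This \emph{core} depends only on $m$, and each of its features always occurs in the same position of $R$. Color each feature by its position, and split color $2$ into two colors according to whether $uv\in E$.

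The desired count is a weighted sum over the models of the core, with weights that depend only on colors. To see this, index $M$ so that $M_{00},M_{10}>0$ and the ratios $z_i=M_{i1}/M_{i0}$ satisfy $z_1>z_0\ge0$. Use the weights $w_l$ in positions $l\ge3$, and set all weights not mentioned next to $0$. For $uv\notin E$, give $y_{uv}$ weight $1$ on $b_0$. For $uv\in E$, give it weight $-z_1^2$ on $b_0$ and weight $1$ on $b_1$. When $x_u=a_i$ and $x_v=a_j$, the pair contributes $M_{i0}M_{j0}$, multiplied by $z_iz_j-z_1^2$ if it is an edge. This last factor vanishes exactly when $i=j=1$. Finally, give $x_u$ the weights
\[
M_{00}^{1-m}\ \text{ on }a_0,\qquad
M_{10}^{1-m}\Big(\frac{z_0^2-z_1^2}{z_0z_1-z_1^2}\Big)^3\ \text{ on }a_1 .
\]
An independent set $I$ meets exactly $3|I|$ edges. So the weighted sum equals $(z_0^2-z_1^2)^{|E|}$ times the number of independent sets.

Fix a position of $R$. For $a\in D$, let $R_a\subseteq D^{r-1}$ be the set of accepted completions of $a$ in this position. Ignore the values with $R_a=\emptyset$, and group the others into \emph{classes} with equal $R_a$. Whether an assignment satisfies the core depends only on the classes of its values. The \emph{census} $\sigma$ of an assignment of classes records, for each color $c$ and class $\alpha$, the number $\sigma_{c,\alpha}$ of features of color $c$ that have class $\alpha$. There are $S=m^{O(1)}$ censuses. Let $N_\sigma$ count the satisfying assignments of classes with census $\sigma$. If $w_c(\alpha)$ is the total weight of class $\alpha$ in color $c$, the weighted sum is $\sum_\sigma N_\sigma\prod_{c,\alpha}w_c(\alpha)^{\sigma_{c,\alpha}}$. It suffices to compute all $N_\sigma$.

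\smallskip\noindent{\bf The gadget.}
For each position we build a gadget by thickening, in the style of~\cite{DG}. It has a root $x$, a new feature $y$, and $\kappa$ disjoint tuples of $r-1$ new features. Each tuple is constrained by $R$ twice: once with $x$ in the given position, and once with $y$ there. Given $x=a$ and $y=b$, the gadget is satisfied with probability $A(a,b)=\mu(R_a\cap R_b)^\kappa$.

For $a,b$ in different classes, $A(a,b)/\sqrt{A(a,a)A(b,b)}$ tends to $0$ as $\kappa$ grows. We can therefore fix a constant $\kappa$ for which the rows $A(\alpha,\cdot)$, indexed by classes, are linearly independent. Put $U(\alpha)=\sum_b\mu(b)A(\alpha,b)>0$.

Fix $b^*\in D$. Let \emph{pattern $b$} be the entity on the non-root features of the gadget that has value $b$ on $y$ and $b^*$ elsewhere. Let $U_b(\alpha;t)$ be the profile of this pattern when the root is fixed in class $\alpha$. Then $U_b(\alpha;0)=U(\alpha)$. The derivative at $0$ is a sum of one term per feature, and only the term $A(\alpha,b)-U(\alpha)$ of $y$ depends on $b$. So the ratio $\rho_{\alpha,b}=U_b(\alpha;t)/U_{b^*}(\alpha;t)$ satisfies
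\begin{equation}\label{eq:rho}
\rho_{\alpha,b}(0)=1,\qquad \rho'_{\alpha,b}(0)=\frac{A(\alpha,b)-A(\alpha,b^*)}{U(\alpha)} .
\end{equation}

Let $C_m$ be the core with $k$ copies of the appropriate gadget rooted at each core feature, where $k$ is a large polynomial in $m$. Let $L_m$ be obtained from $C_m$ as in Lemma~\ref{lem:moments}. Neither classifier depends on $E$.

\smallskip\noindent{\bf Recovering the counts.}
Draw an entity of $C_m$. At each core feature, reserve $S$ random gadgets for each $b\in D$, all distinct. For a vector $s=(s_{c,b})$ with entries in $\{0,\ldots,S\}$, form $\e^s$ as follows. At each feature of color $c$, give pattern $b$ to $s_{c,b}$ of the gadgets reserved for $b$, and pattern $b^*$ to the rest of them. The number of vectors $s$ is $m^{O(1)}$. By Lemma~\ref{lem:plant}, each $\e^s$ is within distance $m^{O(1)}/\sqrt k$ of a random entity. The exponents here do not depend on $k$, and $C_m$ has at least $k$ features. For a suitable $k$, Lemma~\ref{lem:moments} thus gives all the profiles $P_{C_m,\e^s}$ with probability at least $2/3$.

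Let $W_\sigma(t)$ be the contribution of the assignments with census $\sigma$ to $P_{C_m,\e^0}$. Then
\begin{equation}\label{eq:system}
P_{C_m,\e^s}=\sum_\sigma W_\sigma\prod_{c,b}\lambda_{\sigma,c,b}^{\,s_{c,b}},
\qquad\text{where}\qquad
\lambda_{\sigma,c,b}=\prod_\alpha\rho_{\alpha,b}^{\,\sigma_{c,\alpha}} .
\end{equation}
We claim that the vectors $\lambda_\sigma=(\lambda_{\sigma,c,b})_{c,b}$ of rational functions are distinct. Suppose $\lambda_\sigma=\lambda_{\sigma'}$, fix $c$, and put $d_\alpha=\sigma_{c,\alpha}-\sigma'_{c,\alpha}$. Differentiating at $0$ and using~\eqref{eq:rho} shows that $\sum_\alpha d_\alpha A(\alpha,b)/U(\alpha)$ does not depend on $b$. Its average over $b\sim\mu$ is $\sum_\alpha d_\alpha=0$, so it vanishes for every $b$. The rows of $A$ are independent, so all $d_\alpha$ are $0$. This proves the claim.

Each of $S$ distinct points can be separated from the others by a product of $S-1$ affine functions. Hence the linear system~\eqref{eq:system} has a unique solution $(W_\sigma)$ over $\mathbb Q(t)$. Its dimensions, degrees and coefficient lengths are polynomial, so we can solve it in polynomial time. At $t=0$ the entity plays no role, and
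\[
W_\sigma(0)=N_\sigma\prod_{c,\alpha}\big(\mu(\alpha)\,U(\alpha)^k\big)^{\sigma_{c,\alpha}} .
\]
This gives $N_\sigma$. Randomness was used only to avoid the errors of the oracle. If there are none, all random choices can be fixed arbitrarily.
\end{proof}

For binary features the criterion is explicit.

\begin{corollary}
Let $D=\{0,1\}$. Case (a) of Theorem~\ref{th:dich} holds if every relation of $\Gamma$ is a conjunction of conditions of the forms $x=0$, $x=1$, $x=y$ and $x\ne y$. Otherwise case (b) holds.
\end{corollary}

\begin{proof}
There is exactly one Pixley operation on $\{0,1\}$. It is conservative and preserves these four conditions. Conversely, a relation that it preserves is a conjunction of unary relations and of binary relations that are disjoint unions of blocks. Over $\{0,1\}$, these are conjunctions of the four conditions.
\end{proof}

For example, systems of equations $x\oplus y\oplus z=0$ are hard over the uniform space. Yet every conditional expectation $v(S)$ in the definition of their scores can be computed by Gaussian elimination. The reduction from model counting used in~\cite{BLSSV,ABBM} therefore cannot detect this case.

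\section{Discussion}

We have shown that exact SHAP-scores stay hard when the classifier and the population are known in advance and the entity is typical. For monotone 2CNFs, no efficient method is correct on even an inverse polynomial fraction of the entities, unless \#P has small circuits. For conjunctions of constraints from a fixed language, under the same assumption, preprocessing and a polynomially small error rate never turn a hard language into a tractable one.

Our results concern exact values. Sampling still estimates scores to inverse polynomial additive error, and our bounds do not imply the inapproximability results of~\cite{ABBM}. The constructions are also large: the classifier of Theorem~\ref{th:main} has $O(m^{392})$ features for an $m\times m$ grid, and we have not tried to reduce this exponent. Two questions remain open. One is whether Theorem~\ref{th:main} holds for graphs of bounded degree. The other is whether its low success probability extends to every hard language of Theorem~\ref{th:dich}.

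\end{document}
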